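# Maximum likelihood in mixture models with few direct observations: a sharp $n^{4/7}$ threshold under bounded likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $n$ variables from a mixture with known kernel and $m\le n$ variables from the mixing distribution $F$. We study the maximum likelihood estimator of $F$ supported on the direct sample. For any kernel with bounded likelihood ratios, it is asymptotically normal and efficient for every bounded nondegenerate linear functional as soon as $m/n^{4/7}\to\infty$. No smoothness is required. The threshold is sharp for this estimator: if $m\asymp n^{4/7}$, it is asymptotically biased along a sequence of such kernels. Smooth kernels need fewer direct observations. If $F$ has a density bounded above and below on a compact interval, the distribution function is estimated efficiently when $m/\log^6n\to\infty$ for exponential family kernels, and when $m\ge n^{4/(3k+3)}\log^2n$ under $\beta(1,k)$ multiplicative censoring.

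## 1. Introduction

Two independent samples are observed. The variables $X_1,\dots,X_m$ are i.i.d. with unknown distribution $F$ on a space $\mathcal X$. The variables $Y_1,\dots,Y_n$, $n\ge m$, are i.i.d. with density $g(y)=\int K(x,y)F(dx)$, where $K$ is a known transition density. Multiplicative censoring by a $\beta(1,k)$ variable is the case $K(x,y)=kx^{-k}(x-y)^{k-1}\mathbf 1_{0<y<x}$.

Belomestny, Comte and Genon-Catalot (2016, 2017) treat the two samples as alternatives, and estimate Laguerre coefficients by empirical means over one or the other. We ask how to combine them without loss when direct observations are scarce. The likelihood

$$\prod_{i=1}^mF\{X_i\}\ \prod_{j=1}^n\int K(x,Y_j)F(dx)\tag{1.1}$$

offers a method with no tuning parameter and no inversion formula. We denote by $\hat F=\sum_i\hat p_i\delta_{X_i}$ its maximizer among distributions supported on the direct sample. Tied observations share their mass equally.

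Bickel and Ritov (1993) construct efficient estimators in this model. For uniform multiplicative noise, maximum likelihood is studied by Vardi (1989), Vardi and Zhang (1992) and Asgharian *et al.* (2012). The closest result is that of van der Vaart (1994), who proves its efficiency under regularity and entropy conditions on $K$. These limit theorems keep $m/n$ bounded away from zero, so that the information operator has a bounded inverse. When $m/n\to0$, this is lost and the problem approaches an ill-posed one. Chen (2026) considers very unbalanced samples in a different model.

We give a nonasymptotic expansion of $\hat F$ in which the kernel enters only through an effective dimension. For bounded likelihood ratios it yields efficiency when $m/n^{4/7}\to\infty$, and this condition cannot be weakened over that class of kernels. To our knowledge, efficiency without smoothness is new even for $m=n$. The proof shows that $\hat F$ is almost a martingale when observations are deleted at random.

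The expansion and its consequences are stated in Section 2, and the sharpness result in Section 3. Sections 4 and 5 contain the proofs.

## 2. Upper bounds

Set $\lambda=n/m$, $N=m+n$, $L=\log N$ and $F\psi=\int\psi\,dF$. Points of $\mathcal X$ are assumed measurable. Let $G$ be the law of $Y_1$ on $\mathcal Y=\{g>0\}$. Put $\kappa=K/g$, $\kappa_x=\kappa(x,\cdot)$ and $\kappa^y=\kappa(\cdot,y)$. The conditional expectation operators between $\mathbb L^2(F)$ and $\mathbb L^2(G)$ are

$$Aa(y)=\langle\kappa^y,a\rangle_F,\qquad A^*c(x)=\langle\kappa_x,c\rangle_G.$$

Define

$$\mathcal C_x(a)=\|a\|_F^2+\lambda\|\kappa_x-Aa\|_G^2,\qquad \ell(x)=\min_{a\in\mathbb L^2(F)}\mathcal C_x(a).$$

Our assumption is that, for some $D\ge1$,

$$K(x,y)\le Dg(y)\quad\text{and}\quad\ell(x)\le D\qquad\text{for all }x,y.\tag{A}$$

The mean of $\ell$ is the trace of $\lambda A^*A(I+\lambda A^*A)^{-1}$. Thus $D$ controls the number of directions in which the indirect sample is the more informative one.

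For a bounded $\psi$, put $\psi_0=\psi-F\psi$, and let $\tilde\psi$ solve $\tilde\psi+\lambda A^*A\tilde\psi=\psi_0$ at every point. The information bound for $F\psi$ is

$$\sigma^2=\frac{\|\tilde\psi\|_F^2+\lambda\|A\tilde\psi\|_G^2}{m}=\min_c\Big\{\frac{\mathrm{Var}_F(\psi-A^*c)}{m}+\frac{\mathrm{Var}_G(c)}{n}\Big\}.\tag{2.1}$$

For uniform noise and a Laguerre function $\psi=\varphi_j$, the choices $c=0$ and $c=y\varphi_j'+\varphi_j$ give the variances of the two coefficient estimators of [4]. If $A$ is fixed and injective, $\psi$ is fixed and $\lambda\to\infty$, then $\sigma^2=o(1/m)$.

When $\sigma>0$, let

$$S=\frac1{m\sigma}\Big(\sum_{i=1}^m\tilde\psi(X_i)+\sum_{j=1}^nA\tilde\psi(Y_j)\Big),\qquad\rho=\frac{\|\tilde\psi\|_\infty}{m\sigma}.$$

Then $S$ has variance one, and is a sum of independent centered terms bounded by $\rho$. We estimate $\sigma^2$ by $\hat\sigma^2=v^\top(I+\Pi^\top\Pi)^{-1}v$, where

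$$v_i=\hat p_i\big(\psi(X_i)-\hat F\psi\big),\qquad\Pi_{ji}=\frac{\hat p_iK(X_i,Y_j)}{\sum_l\hat p_lK(X_l,Y_j)}.$$

**Theorem 2.1.** *For each $r\ge1$ there is a constant $C$, depending only on $r$, with the following property. Assume (A), set*

$$\gamma=D/m,\qquad\varepsilon=D^2/m^{3/2},\qquad\delta=\sqrt\gamma\,(L+\varepsilon),$$

*and suppose that $\delta\le1/C$. Let $\psi$ be bounded, with $\sigma>0$. Then, with probability at least $1-N^{-r}$, $\hat F$ is well defined and*

*(i) $\max_i|m\hat p_i-1|\le C\delta$;*

*(ii) $\big|(\hat F\psi-F\psi)/\sigma-S\big|\le C(1+\rho\sqrt L)(\delta L+\varepsilon)$;*

*(iii) $|\hat\sigma/\sigma-1|\le C(\delta+\rho\sqrt L)$;*

*(iv) $\hat F$ is the unique maximizer of (1.1) among all distributions on $\mathcal X$, provided there is a set $\mathcal X_0$ of at most $N^r$ points such that every $x$ satisfies $\kappa_x\le\kappa_{x'}+1/N$ for some $x'\in\mathcal X_0$.*

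Now let $n\to\infty$. We call $\hat F\psi$ *efficient* if there are numbers $\sigma_n>0$ such that, under $F$:

- $W_n=(\hat F\psi-F\psi)/\sigma_n$ converges in law to $\mathcal N(0,1)$, and $\hat\sigma/\sigma_n\to1$ in probability;
- for every real $s$ and large $n$, there is a distribution $F_s$ with $F_s\psi=F\psi+s\sigma_n$ whose log-likelihood ratio against $F$ is $sW_n-s^2/2+o_P(1)$.

The first property gives asymptotically exact confidence intervals. By the convolution and local asymptotic minimax theorems ([14], Chapter 8), the second shows that the limit law cannot be improved.

**Corollary 2.1.** *Let $K,F,\psi$ possibly depend on $n$. If (A) holds with $D=o(m^{3/4})$ and $D\log^4n=o(m)$, and if $\rho^2\log n\to0$, then $\hat F\psi$ is efficient, with $\sigma_n=\sigma$.*

**Theorem 2.2.** *Let $K,F,\psi$ possibly depend on $n$. Assume that $K(x,y)\le Bg(y)$ for all $x,y$, that $|\psi|\le B$ and that $\mathrm{Var}_F(\psi)\ge1/B$, with $B$ fixed. If $m/n^{4/7}\to\infty$, then $\hat F\psi$ is efficient, with $\sigma_n=\sigma$.*

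The condition on $K$ holds for every $F$ when $K(x,y)\le BK(x',y)$ for all $x,x',y$. Examples are Laplace, logistic or Student errors added to a bounded variable. The spaces $\mathcal X$ and $\mathcal Y$ are arbitrary.

The next result covers smaller direct samples, and some unbounded likelihood ratios.

**Proposition 2.1.** *Let $K$ and $F$ be fixed. Assume that $F$ has a density $f$ bounded away from $0$ and $\infty$ on $\mathcal X=[x_-,x_+]$. Let $\psi=\mathbf 1_{[x_-,x_0]}$, with $x_-<x_0<x_+$. Then $\hat F\psi$ is efficient in each of the following cases.*

*(a) The function $\kappa$ is bounded, $K(x,\cdot)$ vanishes where $g$ does, $x\mapsto\kappa_x\in\mathbb L^2(G)$ is Hölder of order $\alpha>0$, and $m/n^{4/(7+6\alpha)}\to\infty$.*

*(b) The kernel $K(x,y)=e^{xy-\Lambda(x)}$ is an exponential family, $\mathcal X$ lies in the interior of its natural parameter set, and $m/\log^6n\to\infty$.*

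*(c) The noise is multiplicative with law $\beta(1,k)$, $k\ge1$ is an integer, $x_->0$, and $m\ge n^{4/(3k+3)}\log^2n$. Here $\psi$ may also be any nonconstant $C^k$ function, such as a Laguerre function.*

*In cases (b) and (c), $\hat F$ is the unrestricted maximizer of (1.1) on $\mathcal X$ with probability tending to one.*

After a change of variable, case (b) includes Gaussian errors, Poisson mixtures, and exponential, Gamma or log-normal multiplicative noise. We do not claim that the conditions on $m$ in Proposition 2.1 are optimal.

## 3. Lower bounds

### 3.1. Where does the exponent come from?

With $D$ parameters, maximum likelihood typically has a bias of order $D/m$. This is negligible against $m^{-1/2}$ only if $D=o(m^{1/2})$; see Portnoy (1988). In fixed dimension, this first-order bias is known to vanish in a mixture parametrization (Amari (1985)). Newey and Smith (2004) find a related cancellation for empirical likelihood.

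Lemma 4.2 below gives such a cancellation sample by sample, with a remainder controlled uniformly in the dimension. What is left has order $(D/m)^2$, whence the condition $D=o(m^{3/4})$. For bounded likelihood ratios, $D$ is at most of order $n/m$, which leads to the exponent $4/7$. We now show that the remaining bias does occur.

### 3.2. Sharpness of the threshold

Let $d$ be even and $\mathcal X=\{0,1,\dots,d\}$, with $F\{0\}=1/2$ and $F\{x\}=1/(2d)$ for $x\neq0$. Let $\mathcal Y$ be the set of $y\in\{-1,1\}^d$ with zero sum, equipped with the uniform probability. Put $y_0=0$ and

$$K(x,y)=1+\omega y_x,\qquad\omega^2=2(d-1)/\lambda,\qquad\psi=\mathbf 1_{\{0\}}.$$

**Theorem 3.1.** *Assume that $m\ge\log^{17}n$, $8d\le n/m$ and $d/m^{3/4}\to c_0\in(0,\infty)$. Then $1/2\le K\le3/2$, (A) holds with $D=d$, $\sigma=1/(2\sqrt m)$ and $\rho=m^{-1/2}$. With probability tending to one, $\hat F$ is the unrestricted maximizer of (1.1), and*

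$$(\hat F\psi-F\psi)/\sigma\longrightarrow\mathcal N(c_0^2/8,\,1)\quad\text{in law.}$$

If $\log^{17}n\le m=O(n^{4/7})$, the assumptions can be met with a small $c_0$. Hence neither $m/n^{4/7}\to\infty$ in Theorem 2.2 nor $D=o(m^{3/4})$ in Corollary 2.1 can be weakened. The obstruction concerns maximum likelihood: in this example, the empirical frequency of $0$ attains the information bound.

## 4. Proof of Theorem 2.1

A bound holds *with high probability* (w.h.p.) if, for every $r'$, it fails with probability at most $N^{-r'}$ once its constants are large enough in terms of $r'$. Polynomially many such bounds hold simultaneously. Constants $C$ may change from line to line. By assumption, $\gamma L^2$ is as small as we need.

We use Bernstein's inequality in the following form ([12], Theorem 1.6). Let $\xi_i$ be independent centered $d_1\times d_2$ matrices with $\|\xi_i\|\le R$, and suppose that $\sum\mathbb E\xi_i\xi_i^\top$ and $\sum\mathbb E\xi_i^\top\xi_i$ have norms at most $V$. Then

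$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2}{2V+2Rs/3}\Big).$$

Freedman's inequality [8] gives the same bound, with factor $2$, for the maximal absolute value of a real martingale whose increments are bounded by $R$ and whose total conditional variance is at most $V$.

### 4.1. A skew-symmetric formulation

Let $\mathcal Z$ be the disjoint union of $\mathcal X$ and $\mathcal Y$. Put $\pi=m/N$ and $P=\pi F+(1-\pi)G$. Define

$$\Gamma(y,x)=-\Gamma(x,y)=\kappa(x,y)/\pi,$$

with $\Gamma=0$ on $\mathcal X^2\cup\mathcal Y^2$, and write $\Gamma_z=\Gamma(z,\cdot)$. Note that $|\Gamma|\le N\gamma\le N$.

The integral operator $\Gamma$ is skew-adjoint on $\mathbb L^2(P)$. The function $\Gamma b$ equals $Ab$ on $\mathcal Y$ and $-\lambda A^*b$ on $\mathcal X$. For bounded $\phi$, let $b_\phi$ be the unique bounded solution of $b=\phi+\Gamma b$. Put

$$T_z=b_{\Gamma_z},\qquad[b]=\|b\|_P+\sqrt{L/N}\,\|b\|_\infty.$$

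**Lemma 4.1.** *We have $\|T_z\|_P^2=T_z(z)\le N\gamma$ and $\|T_z\|_\infty\le2N\gamma$, so that $[T_z]\le3\sqrt{N\gamma}$. Moreover $T_x(x)=\ell(x)/\pi$.*

**Proof of Lemma 4.1.** By skew-adjointness, $\|T_z\|_P^2=\langle\Gamma_z,T_z\rangle_P=T_z(z)$. Let $a_x$ minimize $\mathcal C_x$. Solving the defining equations gives

$$\begin{aligned}\pi T_x(x')&=a_x(x')=\lambda\langle\kappa_{x'},(I+\lambda AA^*)^{-1}\kappa_x\rangle_G,\\ \pi T_y(y')&=\langle\kappa^{y'},(I+\lambda A^*A)^{-1}\kappa^y\rangle_F,\\ \pi T_y(x)&=-\pi T_x(y)=\kappa(x,y)-\langle a_x,\kappa^y\rangle_F.\end{aligned}$$

The first kernel is positive semidefinite with diagonal $\ell\le D$. Also $\|\kappa^y\|_F^2\le D$ and $\|a_x\|_F^2\le D$. The three lines are therefore bounded by $D$, $D$ and $2D$, and $D/\pi=N\gamma$. □

Consider any sample $Z_1,\dots,Z_t$ in $\mathcal Z$, with empirical measure $P_t$ and with $m_t$ points in $\mathcal X$. Functions are identified with their vectors of values. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_t=t^{-1/2}|\cdot|$. Let $\hat\Gamma$ be the matrix $(\Gamma(Z_i,Z_l)/t)$.

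With $i$ indexing direct and $j$ indirect observations, the weights $\hat p_i$ maximize the strictly concave function

$$\sum_i\log p_i+\sum_j\log\sum_ip_i\kappa(Z_i,Z_j)-t\sum_ip_i.$$

The maximizer exists if no inner sum vanishes identically, and it has total mass one. Set $q_i=\pi t\hat p_i$ and $q_j=1/\sum_i\hat p_i\kappa(Z_i,Z_j)$. The first-order conditions say that $q$ is the unique positive solution of

$$1/q_l=\pi^{-1}\mathbf 1_{\mathcal X}(Z_l)+(\hat\Gamma q)_l,\qquad l=1,\dots,t.\tag{4.1}$$

Such systems are familiar from self-dual interior point methods [17]. Define

$$\hat P_t=\frac1t\sum_lq_l\delta_{Z_l},\qquad\theta_t(z)=(\hat P_t-P)\Gamma_z.$$

Since $\pi^{-1}\mathbf 1_{\mathcal X}(z)+P\Gamma_z=1$, equation (4.1) reads $1/q_l=1+\theta_t(Z_l)$.

Let $Q=\mathrm{diag}(q)$ and

$$M=Q\hat\Gamma Q=\begin{pmatrix}0&-\Pi^\top\\ \Pi&0\end{pmatrix},\qquad H=M(I+M)^{-1},\qquad\hat b_\phi=(I-M)^{-1}Q\phi.$$

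We have $H=HH^\top+M(I-M^2)^{-1}$. The first term is block diagonal, and its two blocks have the same trace. The second is skew-symmetric, with zero diagonal blocks. Moreover the rows of $\Pi$ sum to one. Hence

$$H_{il}^2=H_{li}^2,\qquad h_i:=H_{ii}=\sum_lH_{il}^2,\qquad(I-H)\mathbf 1=\mathbf 1_{\mathcal X}.\tag{4.2}$$

### 4.2. Deleting one observation

**Lemma 4.2.** *Suppose that (4.1) has a positive solution and that $\eta=\max_{i,l}|H_{il}|\le1/16$. Then, for every $i$, the system for the sample without $Z_i$ has a positive solution, with associated measure $\hat P^{(i)}$. There is a matrix $U$ with $\|U-I\|\le8\eta$ such that*

$$\hat P^{(i)}\phi-\hat P_t\phi=-\frac{\tau_\phi}{t}\Big\{(U^\top\hat b_\phi)_i-P_t\hat b_\phi\Big\},\tag{4.3}$$

*with $\tau_\phi=t/(t-1)$ if $\phi$ is supported on $\mathcal X$, and $\tau_\phi=1$ if $\phi$ is supported on $\mathcal Y$. The vector $w=U\mathbf 1-\mathbf 1$ satisfies $|w|^2\le C\eta^3\operatorname{tr}H$, and*

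$$w_j=2h_j^2-2\sum_iH_{ji}^3-2\sum_ih_iH_{ji}^2+2\sum_{i,l}H_{ji}H_{il}^2H_{jl}+O(\eta^3).\tag{4.4}$$

**Proof of Lemma 4.2.** Let $\circ$ denote the entrywise product. For matrices or vectors, define

$$\mathcal B(U,U')=((I-H)U)\circ(HU').$$

Let $\|U\|_*$ be the largest $\ell^1$ norm of a row or column of $U$. It dominates the operator norm.

By (4.2), a vector $u$ satisfies $|Hu|_\infty\le\eta|u|_1$ and $|Hu|\le\sqrt\eta|u|_1$. Therefore

$$|\mathcal B(u,u')|_1\le2\eta|u|_1|u'|_1.\tag{4.5}$$

The entries of $HU$ are at most $\eta\|U\|_*$ in absolute value, and its rows have Euclidean norm at most $\sqrt\eta\|U\|_*$. This gives the corresponding bound for rows, so that

$$\|\mathcal B(U,U')\|_*\le2\eta\|U\|_*\|U'\|_*.$$

Thus $U\mapsto I+\mathcal B(U,U)$ is a contraction of the ball $\{\|U\|_*\le2\}$. Its fixed point $U$ satisfies $\|U-I\|_*\le8\eta$.

Let $u=Ue_i$ and $q'=q\circ(\mathbf 1-(I-H)u)$. Since $M(I-H)=H$,

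$$\pi^{-1}\mathbf 1_{\mathcal X}+\hat\Gamma q'=Q^{-1}(\mathbf 1-Hu).$$

This vector is positive, and its entrywise product with $q'$ is $\mathbf 1-u+\mathcal B(u,u)=\mathbf 1-e_i$. So $q'_i=0$, and the other coordinates of $q'$ are positive and satisfy (4.1). Multiplying the indirect coordinates by $(t-1)/t$ gives the solution for sample size $t-1$. Hence

$$\hat P^{(i)}\phi=\tau_\phi\big\{\hat P_t\phi-t^{-1}(U^\top\hat b_\phi)_i\big\}.$$

By (4.2), $P_t\hat b_\phi=\hat P_t(\phi\mathbf 1_{\mathcal X})$, and (4.3) follows.

Write $U=I+V+W$, with $V=\mathcal B(I,I)=\mathrm{diag}(h)-H\circ H$. The key cancellation is $V\mathbf 1=0$, which is the second identity in (4.2). Thus $w=W\mathbf 1$, where

$$W=\mathcal B(U-I,U)+\mathcal B(I,U-I).$$

This gives $\|W\|_*\le48\eta^2$. By (4.5), it also gives $|We_i|_1\le6\eta(2h_i+|We_i|_1)$, so that $|We_i|_1\le24\eta h_i$. Consequently

$$|w|^2\le|w|_\infty|w|_1\le C\eta^3\operatorname{tr}H.$$

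Finally $\|W-\mathcal B(V,I)-\mathcal B(I,V)\|_*\le C\eta^3$, and the row sums of $\mathcal B(V,I)+\mathcal B(I,V)$ are the leading terms of (4.4). □

### 4.3. Comparison with the population

The proof of the next lemma adapts a standard argument for ridge regression [6].

**Lemma 4.3.** *Let $N\le t\le N^8$. Let the $Z_i$ be i.i.d. with law $P$, except possibly one, which is a fixed point. For a fixed bounded $\phi$ and $b=b_\phi$, w.h.p.,*

$$\Big|\frac{m_t}{\pi t}-1\Big|\le C\sqrt{\gamma L},\qquad|(P_t-P)b|\le C\sqrt{\frac Lt}\,[b],\qquad\big|\|b\|_t-\|b\|_P\big|\le C\sqrt{\frac Lt}\,\|b\|_\infty,\tag{4.6}$$

$$\|(I-\hat\Gamma)^{-1}\phi-b\|_t\le C\sqrt{\gamma L}\,[b].\tag{4.7}$$

**Proof of Lemma 4.3.** Bernstein's inequality for $\mathbf 1_{\mathcal X}$, $b$ and $b^2$ gives (4.6).

Put $\xi=\int\Gamma(\cdot,z)b(z)(P_t-P)(dz)$. The vector in (4.7) is $(I-\hat\Gamma)^{-1}\xi$, and its squared norm is $\langle\xi,(I+\hat\Gamma\hat\Gamma^\top)^{-1}\xi\rangle_t$. This is a sum over two diagonal blocks, which we treat in the same way.

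Let $\mathcal S$ be one of $\mathcal X,\mathcal Y$, and $\mathcal S'$ the other. For $z\in\mathcal S$, regard $\Gamma_z$ as an element of $\mathbb L^2(P_t|_{\mathcal S'})$. On this space define

$$\Sigma=I+\int_{\mathcal S}\Gamma_z\otimes\Gamma_z\,P(dz),\qquad\hat\Sigma=I+\int_{\mathcal S}\Gamma_z\otimes\Gamma_z\,P_t(dz),\qquad\nu(z)=\Sigma^{-1/2}\Gamma_z.$$

The block to be bounded is $\|\hat\Sigma^{-1/2}\xi\|_t^2$, and on $\mathcal S'$ we have $\Sigma^{-1/2}\xi=-\int_{\mathcal S}\nu b\,d(P_t-P)$. Also $\int_{\mathcal S}\nu\otimes\nu\,dP\preceq I$, so that $\|\int_{\mathcal S}\nu a\,dP\|_t\le\|a\|_P$ for every $a$.

On $\mathcal S'$, the equation defining $T_z$ reads $\Gamma_z=T_z+\int_{\mathcal S}\Gamma_uT_z(u)P(du)$. Therefore

$$\|\nu(z)\|_t\le\|T_z\mathbf 1_{\mathcal S'}\|_t+\|T_z\|_P.$$

By Lemma 4.1, this is always at most $3N$. By (4.6), it is at most $C\sqrt{N\gamma}$ w.h.p. for each fixed $z$. Let $\mathcal E$ be the set of $z\in\mathcal S$ where the latter bound fails. By Fubini's theorem and Markov's inequality, $P(\mathcal E\mid\mathcal S)$ is w.h.p. smaller than any prescribed power of $1/N$. So w.h.p. $\mathcal E$ contains no sample point, including the fixed one, and its contribution to the integrals against $P$ is negligible. We may thus replace $\nu$ by $\nu\mathbf 1_{\mathcal E^c}$.

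Condition on which observations lie in $\mathcal S'$ and on their values. This fixes $\nu$ and $\mathcal E$. The random observations in $\mathcal S$ are then i.i.d. with law $P(\cdot\mid\mathcal S)$. Their number is $(1+O(\sqrt{\gamma L}))\,tP(\mathcal S)$, by (4.6). Bernstein's inequality, in dimension at most $N^8$, gives w.h.p.

$$\Big\|\int_{\mathcal S}\nu\otimes\nu\,d(P_t-P)\Big\|\le C\sqrt{\gamma L},\qquad\Big\|\int_{\mathcal S}\nu b\,d(P_t-P)\Big\|_t\le C\sqrt{\gamma L}\,[b].$$

These bounds include the error due to the number of observations, and the single term due to the fixed point. The first implies $\hat\Sigma\succeq\Sigma/2$, and the second then gives (4.7). □

Put $\gamma_t=\gamma N/t$.

**Lemma 4.4.** *Suppose that (4.6) and (4.7) hold for $\phi$ and for every $\Gamma_{Z_i}$. Suppose also that (4.1) has a positive solution with $\max_i|\theta_t(Z_i)|\le\vartheta$, where $\delta\le\vartheta\le1/4$. Then*

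$$\|\hat b_\phi-b_\phi\|_t\le C\vartheta[b_\phi],\qquad|H_{i\cdot}-T_{Z_i}/t|\le C\vartheta\sqrt{\gamma_t},\qquad\eta\le C\gamma_t,\qquad\operatorname{tr}H\le CD.$$

**Proof of Lemma 4.4.** For $b^0=(I-\hat\Gamma)^{-1}\phi$, we have

$$(I-M)Q^{-1}b^0=Q\phi+(Q^{-1}-Q)b^0.$$

As $\|(I-M)^{-1}\|\le1$, this gives $\|\hat b_\phi-b^0\|_t\le C\vartheta\|b^0\|_t$, and the first bound follows.

The $i$th row of $H$ is $q_i\hat b_\phi/t$ with $\phi=\Gamma_{Z_i}$. This gives the second bound, and $h_i\le C\gamma_t$. The two diagonal blocks of $H$ have equal traces, so $\operatorname{tr}H\le Cm_t\gamma_t\le CD$.

Within a diagonal block, $|H_{il}|\le\sqrt{h_ih_l}$. If $i$ is direct and $l$ is indirect, use $H=M-HM$. The column $Me_l$ has $\ell^1$ norm one and entries bounded by $2\gamma_t$. Hence $|H_{il}|\le2\gamma_t+\sqrt{2\gamma_th_i}\le C\gamma_t$. □

### 4.4. The martingale argument

We enlarge the sample and then delete observations at random. The link between the jackknife and reverse martingales is classical; see Sen (1977).

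Let $t_1=N^8$, and let $Z_1,\dots,Z_{t_1}$ be i.i.d. with law $P$. Delete them one at a time, in an independent uniform order, until $N$ remain. The index $t$ now refers to the $t$ remaining observations, which form an i.i.d. sample. The filtration is generated by all the $Z_i$ and by the deletions made so far.

Let $\phi_0$ equal $\psi_0/\pi$ on $\mathcal X$ and $0$ on $\mathcal Y$. Put $\mathcal Z_0=\{Z_1,\dots,Z_{t_1}\}\cup\mathcal X_0$, with $\mathcal X_0$ empty if (iv) is not required. For $\phi=\phi_0$ and for $\phi=\Gamma_z$, $z\in\mathcal Z_0$, we follow the remainder

$$R_t(\phi)=(\hat P_t-P)\phi-(P_t-P)b_\phi.$$

Let $\Omega_t$ be the event that (4.6) and (4.7) hold at time $t$ for all these functions. Lemma 4.3, applied conditionally on $Z_i$ when $\phi=\Gamma_{Z_i}$, shows that $\bigcap_t\Omega_t$ holds w.h.p.

*Initial value.* Let $t=t_1$ and $\zeta_i=(P_t-P)\Gamma_{Z_i}$. W.h.p., $|\zeta|_\infty\le CN\sqrt{L/t_1}\le1/2$. In particular $\sum_i\kappa(Z_i,Z_j)>0$ for each indirect $Z_j$, so $q$ exists. Equation (4.1) reads

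$$1/q-\mathbf 1=\zeta+\hat\Gamma(q-\mathbf 1).$$

Take the scalar product with $q-\mathbf 1$ and put $e=P_t|q-1|$. Skew-symmetry gives $P_t\{(q-1)^2/q\}\le|\zeta|_\infty e$. By the Cauchy–Schwarz inequality, $e^2\le|\zeta|_\infty e(1+e)$, so $e\le2|\zeta|_\infty$.

Since $\|\phi\|_\infty\le(1+N)\|b_\phi\|_\infty\le2N^{3/2}[b_\phi]$, another use of Bernstein's inequality gives, w.h.p.,

$$|R_{t_1}(\phi)|\le CN^{5/2}\sqrt{L/t_1}\,[b_\phi]\le C\delta[b_\phi]/\sqrt N.$$

*Increments.* Fix $\vartheta\in[\delta,1/4]$. Stop the deletions as soon as $\Omega_t$ fails or $\max_{\mathcal Z_0}|\theta_t|>\vartheta$. Before stopping, Lemmas 4.2 and 4.4 apply. So the solution exists after the next deletion, and deleting $Z_i$ changes $R_t(\phi)$ by

$$\Delta_i=-\frac{\tau_\phi}{t}\big\{(U^\top\hat b_\phi)_i-P_t\hat b_\phi\big\}+\frac{b_\phi(Z_i)-P_tb_\phi}{t-1}.$$

The same lemmas give

$$\sum_i\Delta_i^2\le\frac{C\vartheta^2[b_\phi]^2}{t},\qquad\frac1t\sum_i\Delta_i=-\frac{\tau_\phi}{t^2}\,\hat b_\phi^\top w,\qquad|w|\le C\sqrt{\gamma_t^3D}=C\varepsilon\Big(\frac Nt\Big)^{3/2}.\tag{4.8}$$

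The conditional mean of the increment is therefore at most $C\varepsilon[b_\phi]N^{3/2}t^{-3}$ in absolute value. These bounds sum to at most $C\varepsilon[b_\phi]/\sqrt N$.

The centered increments are bounded by $C\vartheta[b_\phi]/\sqrt N$, and their conditional variances sum to at most $C\vartheta^2[b_\phi]^2/N$. By Freedman's inequality, w.h.p.,

$$|R_t(\phi)|\le C(\vartheta L+\varepsilon)[b_\phi]/\sqrt N\tag{4.9}$$

for all our functions $\phi$, at all times up to and including the stopping time.

*No stopping occurs.* On $\bigcap_t\Omega_t$, the bounds (4.6), (4.9) and Lemma 4.1 give, at these times,

$$|\theta_t(z)|\le|(P_t-P)T_z|+|R_t(\Gamma_z)|\le C\sqrt\gamma\,(\sqrt L+\vartheta L+\varepsilon)\le C_0\delta,\qquad z\in\mathcal Z_0.$$

The constant $C_0\ge1$ does not depend on $\vartheta$. Choosing $\vartheta=C_0\delta$, we conclude that w.h.p. the process reaches $t=N$ without being stopped.

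*Conclusion.* Since $m$ is the mode of the binomial variable $m_N$, we have $\mathbb P(m_N=m)\ge1/(N+1)$. All our bounds therefore hold w.h.p. conditionally on $m_N=m$, that is, in the original two-sample model.

At $t=N$ we have $q_i=m\hat p_i$, which gives (i). The function $b=b_{\phi_0}$ equals $\tilde\psi/\pi$ on $\mathcal X$ and $A\tilde\psi/\pi$ on $\mathcal Y$. Hence $P\phi_0=Pb=0$, and

$$\hat P_N\phi_0=\hat F\psi-F\psi,\qquad P_Nb=\sigma S,\qquad\|b\|_P=\sqrt N\sigma,\qquad[b]=\sqrt N\sigma(1+\rho\sqrt L).$$

So (4.9) gives (ii).

The likelihood equations say that $(I-M)\mathbf 1=N(\hat p,0)$. It follows that $\sqrt N\hat\sigma=\|\hat b_{\phi_0}-P_N\hat b_{\phi_0}\|_N$. Lemma 4.4 and (4.6) then give (iii).

For (iv), note that $m(1+\theta_N(x))=N-\sum_j\kappa(x,Y_j)q_j$. This is at least $3m/4$ on $\mathcal X_0$, hence at least $3m/4-2>0$ on $\mathcal X$. Let $F'$ be any distribution and $F''$ its restriction to the complement of the direct sample. By $\log u\le u-1$ and the likelihood equations, the log-likelihood of $F'$ minus that of $\hat F$ is at most $-m\int(1+\theta_N)\,dF''$. Every maximizer thus has $F''=0$, and so equals $\hat F$. □

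## 5. Proofs of the other results

**Proof of Corollary 2.1.** We have $\delta L+\varepsilon\to0$, so $W_n=S+o_P(1)$ and $\hat\sigma/\sigma\to1$. As $\rho\to0$, $S$ is asymptotically standard normal.

Take $dF_s=(1+s\tilde\psi/(m\sigma))\,dF$. Then $F_s\psi=F\psi+s\sigma$, and the law of $Y_1$ becomes $(1+sA\tilde\psi/(m\sigma))\,dG$. The log-likelihood ratio is $\sum_l\log(1+s\xi_l)$, where the $\xi_l$ are the summands of $S$. Since $|\xi_l|\le\rho$ and $\sum\mathbb E\xi_l^2=1$, it equals $sS-s^2/2+o_P(1)$. □

To bound $\rho$, we use the equation for $\tilde\psi$ and the Cauchy–Schwarz inequality. For all $x$ and $a$,

$$\big|\tilde\psi(x)-\psi_0(x)+\langle a,\psi_0\rangle_F\big|=\big|\langle a,\tilde\psi\rangle_F-\lambda\langle\kappa_x-Aa,A\tilde\psi\rangle_G\big|\le\sigma\sqrt{m\,\mathcal C_x(a)}.\tag{5.1}$$

Also $\sigma^2\ge\mathrm{Var}_F(\psi)/N$, because $\|A\|\le1$.

**Proof of Theorem 2.2.** Since $\mathcal C_x(0)\le B\lambda$, (A) holds with $D=Bn/m=o(m^{3/4})$. In particular $D\log^4n=o(m)$. Inequality (5.1) with $a=0$ gives $\rho\le C\sqrt n/m$. Corollary 2.1 applies. □

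**Proof of Proposition 2.1.** Let $I\subset\mathcal X$ be a closed interval containing $x$. Let $r_x$ be the polynomial of degree less than $J$ such that $\int_Ir_xp=p(x)$ for all polynomials $p$ of degree less than $J$. Expansion in Legendre polynomials gives $\int_Ir_x^2\le J^2/|I|$ and $\int_I|r_x|\le J$. For $a=r_x\mathbf 1_I/f$ we obtain

$$\mathcal C_x(a)\le CJ^2/|I|+\lambda(1+J)^2E_J(I)^2,\tag{5.2}$$

where $E_J(I)$ is the error of best uniform approximation on $I$ of $u\mapsto\kappa_u$ by $\mathbb L^2(G)$-valued polynomials of degree less than $J$.

In each case we choose $J$ and $|I|$ so that $\mathcal C_x(a)\le D$ for all such $x$ and $I$. Apply (5.1) at $x_0$, once with $I$ to the left of $x_0$ and once with $I$ to the right, and subtract. This gives $1\le2\sigma\sqrt{mD}$. Applying (5.1) at every $x$ then yields

$$\rho\le CJ\sqrt{D/m}.\tag{5.3}$$

(a) Take $J=\lceil\alpha\rceil$ and $|I|$ a small multiple of $\lambda^{-1/(2\alpha+1)}$. Then $E_J(I)\le C|I|^\alpha$, so $D=C\lambda^{1/(2\alpha+1)}=o(m^{3/4})$. Corollary 2.1 applies.

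In (b) and (c), $\kappa$ may be unbounded, and we use an auxiliary model. Replace $Y$ by a symbol $*$ if it falls in a set $E$, and also, independently, with probability $e_0$. The function $\kappa$ is unchanged away from $*$. If $n(G(E)+e_0)\to0$, then with probability tending to one no $*$ occurs. On that event $\hat F$, $\hat\sigma$ and all likelihood ratios coincide in the two models. It thus suffices to prove efficiency in the auxiliary model. This coarsening does not increase $\mathcal C_x(a)$, by Jensen's inequality.

(b) The function $\log K(\cdot,y)$ is $C(1+|y|)$-Lipschitz, so $\kappa(x,y)\le C(1+|y|)$. The laws $K(x,\cdot)$ have a uniformly bounded exponential moment. Take $e_0=n^{-2}$ and $E=\{|y|>C\log n\}$, with $C$ so large that $E$ has probability at most $n^{-4}$ under each of these laws. In the auxiliary model, $\kappa\le C\log n$.

For small complex $z$, $|\kappa(x+z,y)|\le C(1+|y|)e^{|z||y|}$. Thus $x\mapsto\kappa_x\in\mathbb L^2(G)$ is holomorphic near $\mathcal X$, and $E_J(I)$ decreases geometrically in $J$. With $|I|$ fixed and $J=\lceil C\log n\rceil$, (5.2) gives $D=C\log^2n$. By (5.3), $\rho^2\log n\le C\log^5n/m\to0$. Corollary 2.1 applies.

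(c) Here $g(y)\asymp(x_+-y)^k$. Take $h=n^{-1/(k+1)}/\log n$, $E=(x_+-h,x_+)$ and $e_0=0$. Then $G(E)\asymp h^{k+1}=o(1/n)$, and $\kappa\le C/h$ in the auxiliary model.

Take $|I|=h$, $J=k+1$, and replace $a$ by $a(u)=(u/x)^kr_x(u)\mathbf 1_I(u)/f(u)$. We still have $\int a\,dF=1$ and $\int|a|\,dF\le C$, so (5.3) remains valid. The function $K(x,y)-\int K(u,y)a(u)F(du)$ vanishes for $y\notin I$ and is $O(h^{k-1})$ on $I$. In the auxiliary model, therefore,

$$\mathcal C_x(a)\le\frac Ch+C\lambda\Big(\frac{h^{2k-1}}{h^k}+\frac{h^{2k}}{h^{k+1}}\Big)\le\frac Ch,$$

because $\lambda h^k\le1/(mh)\le1$. So $D=C/h=o(m^{3/4})$, and Corollary 2.1 applies.

For $\psi\in C^k$, Taylor's formula for $u^k\psi_0(u)$ gives $|\psi_0(x)-\langle a,\psi_0\rangle_F|\le Ch^k$. Then (5.1) yields $\rho\le Ch^k\sqrt N/m+\sqrt{D/m}\le C\sqrt{D/m}$, and we conclude as before.

Finally, a regular grid of $N^3$ points containing $x_+$ satisfies the condition of Theorem 2.1(iv) for large $n$. In (b), $\kappa(\cdot,y)$ is $C\log^2n$-Lipschitz for $y\notin E$, and $\kappa(\cdot,*)$ varies by at most $n^{-2}$. In (c), use $\kappa_x\le(x'/x)^k\kappa_{x'}$ for $x'\ge x$. □

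**Proof of Theorem 3.1.** We have $\omega\le1/2$, $g=1$ and $\kappa=K$. Since $A\psi_0=0$, we get $\tilde\psi=\psi_0$, which gives $\sigma$ and $\rho$.

For distinct nonzero $x,x'$, we have $\int y_xy_{x'}\,dG=-1/(d-1)$. Hence $\lambda A^*A$ is the identity on functions that vanish at $0$ and sum to zero. It follows that

$$\pi T_y(x)=-\pi T_x(y)=\frac1{1+\lambda}+\frac{\omega y_x}{2},\qquad\pi T_x(x')=\frac\lambda{1+\lambda}+(d\,\mathbf 1_{x=x'}-1)\mathbf 1_{x,x'\ne0}.$$

On $\mathcal Y$, the function $T_y$ is an average of its values on $\mathcal X$. Thus

$$\big|\pi T_z(z')-d\,\mathbf 1\{z=z'\in\{1,\dots,d\}\}\big|\le1.\tag{5.4}$$

Moreover $\ell(0)\le1$, and $d-1\le\ell(x)\le d$ for $x\ne0$. So (A) holds with $D=d$, and $\varepsilon\to c_0^2$, $\delta L\to0$. Theorem 2.1(iv) applies with $\mathcal X_0=\mathcal X$.

We return to Section 4.4, with $b=b_{\phi_0}=\phi_0$. The initial value and the martingale part of $R_N(\phi_0)$ are $O(\delta L\sigma)=o(\sigma)$. It remains to sum the conditional means in (4.8). Replacing $\hat b_{\phi_0}$ by $b$ in this sum costs $O(\delta\varepsilon\sigma)=o(\sigma)$. Since $b=0$ on $\mathcal Y$, we need $w_j$ only for direct observations. The estimates below hold w.h.p., uniformly in $j$ and $t$.

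Let $\mathcal I_j$ be the set of remaining indices $i$ with $Z_i=Z_j$ if $Z_j\ne0$, and the empty set if $Z_j=0$. By Bernstein's inequality, (4.6) and Lemma 4.4,

$$|\mathcal I_j|=\frac{1+o(1)}{2\gamma_t}\quad\text{and}\quad h_j=(1+o(1))\gamma_t\qquad\text{if }Z_j\ne0,$$

while $h_j=o(\gamma_t)$ if $Z_j=0$.

In the three sums of (4.4), we may replace the row $H_{j\cdot}$ by $T_{Z_j}/t$ at a cost $O(\delta\gamma_t^2)$. This follows from Lemma 4.4, since the entries of both rows, the $h_i$ and $\|H\circ H\|$ are all $O(\gamma_t)$. By (5.4), the new row is $\gamma_t\mathbf 1_{\mathcal I_j}$ plus a vector with entries bounded by $\gamma_t/d$. The terms involving this last vector are $O(\gamma_t^2/d)$, because $h_i\le C\gamma_t$, $\gamma_t|\mathcal I_j|\le1$ and $\sum_{i,l}H_{il}^2=\operatorname{tr}H\le Cd$.

For $i\in\mathcal I_j$, Lemma 4.4 also gives $\sum_{l\in\mathcal I_j}H_{il}^2=(1/2+o(1))\gamma_t$. Therefore (4.4) becomes

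$$w_j=\big(2-1-1+\tfrac12\big)\gamma_t^2\,\mathbf 1_{Z_j\ne0}+o(\gamma_t^2).$$

There are $(1+o(1))\pi t/2$ nonzero direct observations, and $b=-1/(2\pi)$ on them. As $|b|_1=O(t)$, we get $b^\top w=-(1+o(1))\,t\gamma_t^2/8$. The sum of the conditional means is thus

$$(1+o(1))\sum_{t=N+1}^{t_1}\frac{\gamma^2N^2}{8t^3}+o(\sigma)=(1+o(1))\frac{d^2}{16m^2}+o(\sigma)=\Big(\frac{c_0^2}{8}+o(1)\Big)\sigma.$$

These bounds hold w.h.p., so they survive conditioning on $m_N=m$. Hence $(\hat F\psi-F\psi)/\sigma=S+c_0^2/8+o_P(1)$. □
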